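# The Optimal Rate for Purifying Approximate Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Purification turns an $(\varepsilon,\delta)$-differentially private (DP) mechanism with outputs in $\mathbb R^d$ into a pure $(\varepsilon+\varepsilon')$-DP mechanism by perturbing its output. The purification theorem of Lin, Wang, Ma and Wang has error of order $\delta^{1/(d+1)}$. We improve this exponent for every $\varepsilon'>0$ and determine the optimal one. On the unit ball of any norm, for $\varepsilon+\varepsilon'\le1$, the optimal error is
$$\Big(\frac{\delta}{\varepsilon+\varepsilon'}\Big)^{\frac{1}{d+1-\min\{1,\,\varepsilon'/\varepsilon\}}}$$
up to universal constants and, for $d\ge2$, a factor of at most $\ln^{1/d}(1/\delta)$. Our algorithm runs the mechanism several times on the same dataset and uses the extra runs only to choose a noise scale. It is unbiased and does not need a bounded range. The lower bound holds even when the purifier is given the mechanism and the dataset. We also show how many runs are needed to go below $\delta^{1/(d+1)}$.

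## 1 Introduction

Differential privacy comes in two standard strengths, separated by one parameter.

**Definition 1** ([DMNS06, DKMMN06]). A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\mathbb P[\mathcal M(D)\in S]\le e^\varepsilon\,\mathbb P[\mathcal M(D')\in S]+\delta$$
for every measurable $S$ and every pair $D\simeq D'$ of datasets that differ by replacing at most one record. *Pure* $\varepsilon$-DP is the case $\delta=0$.

Many design tools require $\delta>0$. Lin, Wang, Ma and Wang [LWMW25] proposed to use such tools first and remove $\delta$ afterwards. They take an output $x_{\rm apx}$ that lies in a known set of diameter $R$, replace it by a uniform point with probability $\omega$, and add Laplace noise. Their main theorem says that the result $x_{\rm pure}$ is $(\varepsilon+\varepsilon')$-DP and that, with error and diameter measured in $\ell_1$,
$$\mathbb E\|x_{\rm pure}-x_{\rm apx}\|_1\le\omega R+\frac{4Rd}{\varepsilon'}\Big(\frac{\delta}{2\omega}\Big)^{1/d}.\tag{1}$$

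At the best $\omega$, this bound has order $R(d/\varepsilon')^{d/(d+1)}\delta^{1/(d+1)}$. The extra budget $\varepsilon'$ affects only the prefactor. We show that it can instead be spent on the exponent of $\delta$, and we find exactly how much exponent it buys.

### 1.1 Summary of the Results

Write
$$\varepsilon_*=\varepsilon+\varepsilon',\qquad \eta=\delta/\varepsilon_*,\qquad \kappa_*=\min\{1,\varepsilon'/\varepsilon\}.$$

1. **A better exponent (Theorem 1).** For $\kappa\in[0,1]$ and a slack $\xi>0$, we obtain pure $((1+\kappa)\varepsilon+\xi)$-DP with error $O\big(\rho(\delta/\xi)^{1/(d+1-\kappa)}\big)$. Here $\rho\le R$ bounds the range on two neighboring datasets only. The constant depends neither on $d\ge2$ nor on the norm.
2. **A matching lower bound (Theorem 2).** No method has worst-case error of smaller order than $R\eta^{1/(d+1-\kappa_*)}$. The optimal exponent thus rises from $1/(d+1)$ to $1/d$ as the total budget rises from $\varepsilon$ to $2\varepsilon$, and then stays constant.
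3. **The number of runs (Theorem 3).** With $k$ runs the error is $\Omega\big(R(\eta k^{-1/d})^{1/(d+1)}\big)$. Our algorithm nearly matches this trade-off when $\varepsilon'\ge2\varepsilon$. In particular, no post-processing of a single output can improve the exponent in (1).

**Table 1.** Purification error for $d\ge2$, up to universal constants.

| Method | Runs | Pure DP level | Error |
|---|---|---|---|
| [LWMW25, Theorem 1], best $\omega$ | $1$ | $\varepsilon_*$ | $R(d/\varepsilon')^{d/(d+1)}\delta^{1/(d+1)}$ |
| Optimal net and uniform mixing (folklore) | $1$ | $\varepsilon_*$ | $R\,\eta^{1/(d+1)}$ |
| **Theorem 1** | many | $(1+\kappa)\varepsilon+\xi$ | $\rho\,(\delta/\xi)^{1/(d+1-\kappa)}$ |
| **Lower bound, Theorem 2** | any | $\varepsilon_*$ | $R\,\eta^{1/(d+1-\kappa_*)}$ |
| **Lower bound, Theorem 3** | $k$ | $\varepsilon_*$ | $R\,(\eta k^{-1/d})^{1/(d+1)}$ |

**Technical summary.** Changing one record can create mass $\delta$ at any point. To hide it, the purified distribution needs some background density everywhere. A single-output method supplies the background by occasionally moving the output across the whole range, which is the term $\omega R$ in (1). We let nearby probability mass supply most of it, using heavy-tailed noise whose scale grows where the mechanism's output distribution is sparse. The scale is a maximal function over nested cells. A weak-type inequality bounds its average, and the budget $\kappa\varepsilon$ pays for its dependence on the data. For the lower bound we build a mechanism whose atoms can be moved one at a time while they are light, and can then all be made heavy together.

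### 1.2 Related Work

The method of [LWMW25] builds on perturbation of approximate samples [MV22, LMWRB24]. On a finite range, uniform mixing alone purifies; see [BGMZ22, CHU26]. Rounding to a net extends this to bounded sets [LWMW25, Appendix D]. Balle, Barthe, Gaboardi and Geumlek give a general criterion: by the case $\gamma=0$ of [BBGG19, Theorem 1(2)], a Markov kernel whose likelihood ratios are at most $1+(e^\varepsilon-1)/\delta$ purifies with no loss in $\varepsilon$. Combined with the staircase noise of [GV12, GV13], this gives the exponent $1/(d+1)$ for $d=1,2$. All these methods process a single output. The reduction of [BGH+23] is of a different kind, since it increases the sample size.

The exponent $1/d$ is known in one special case. The mechanism that outputs a random record is $(0,1/n)$-DP, and private synthetic data [BSV24, HVZ23] approximates its law on the cube to within $O((\varepsilon' n)^{-1/d})$ for $d\ge2$. Those algorithms protect against tiny additive changes of a measure. They do not apply to a general $(\varepsilon,\delta)$-DP mechanism, whose law can move by about $\varepsilon$ in total variation.

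We borrow several ideas. Heavy-tailed noise with a slowly varying scale comes from smooth sensitivity [NRS07], and density-dependent bandwidths come from kernel estimation [Abr82]. Hierarchical partitions are used for privacy in [HVZ23], and ours follow the construction of [Chr90]. The lower bounds extend the packing argument of [HT10].

## 2 Algorithm: Purification with an Adaptive Noise Scale

Algorithm 1 draws one output $x_{\rm apx}$, estimates from further runs how much mass lies near it at each scale, and adds noise accordingly. The further runs are never released.

**Notations.** Fix any norm $\|\cdot\|$ on $\mathbb R^d$, with unit ball $\mathbb B$. Volumes and densities refer to Lebesgue measure normalized so that $\mathbb B$ has volume $1$. The letters $c,C$ denote positive universal constants. We take $\varepsilon>0$ and $\delta\in(0,1)$.

**Assumption 1.** The mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP. For each pair $D\simeq D'$, some Borel set $\Theta$ of diameter at most $\rho$ contains both $\mathcal M(D)$ and $\mathcal M(D')$ almost surely.

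The set $\Theta$ may depend on the pair and need not be known. A range of diameter $R$, as assumed in [LWMW25], gives $\rho=R$. We describe Algorithm 1 in units in which $\rho=1$.

Choose $\kappa\in[0,1]$ and $\xi\in(0,1]$. Suppose that $\tau_*:=54\cdot576^d\,\delta/\xi\le1$. Choose $\tau\in[\tau_*,1]$, which controls the number of runs, and set
$$\sigma=\frac\xi6,\qquad \omega=\tau^{\frac1{d+1-\kappa}},\qquad \bar w=\frac\tau\omega,\qquad \theta=\Big(\frac{\tau_*}{\tau}\Big)^{\frac1{d+1}},\qquad v_j=4^{-jd}.$$

Let $J\ge0$ be the least integer with $v_J\le\tau$. Fix nested, data-independent partitions of $\mathbb R^d$ at levels $0,\dots,J$, in which each level-$j$ cell has diameter at most $3\cdot4^{-j}$ and contains an open ball of radius $4^{-j}/6$. Such partitions exist for every norm (Lemma 8). For $\ell_\infty$ one can use cubes. Let $Q_j(y)$ be the level-$j$ cell containing $y$. For a probability measure $P$, define
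$$h_P(y)=\max_{0\le j\le J}\frac{\tau\,v_j}{\tau+P(Q_j(y))},\qquad w_P(y)=\bar w^{\,1-\kappa}\min\{h_P(y),\bar w\}^{\kappa}.\tag{2}$$
The term $j=0$ gives $h_P\ge\tau/2$. Since $\bar w\in[\tau,1]$, both $h_P$ and $w_P$ take values in $[\tau/2,1]$.

> **Algorithm 1: Adaptive purification**
>
> 1. Draw $x_{\rm apx}\sim\mathcal M(D)$.
> 2. Draw $m=\big\lceil\frac{10}{\sigma^2\tau}\ln\frac{4(J+1)}{\sigma\tau}\big\rceil$ further independent outputs of $\mathcal M(D)$. Let $\hat P$ be their empirical measure.
> 3. With probability $\omega$ set $w\gets1$. Otherwise set $w\gets w_{\hat P}(x_{\rm apx})$.
> 4. Independently, with probability $1-\theta$, set $w\gets\theta^dw$.
> 5. Draw $U$ uniformly from $\mathbb B$ and set $Z=U/(1-\|U\|^d)^{1/d}$.
> 6. Output $x_{\rm pure}=x_{\rm apx}+w^{1/d}Z$.

**Theorem 1.** *Under Assumption 1, Algorithm 1 is pure $((1+\kappa)\varepsilon+\xi)$-DP and uses $O\big(\frac1{\xi^2\tau}\ln\frac e{\xi\tau}\big)$ runs. If $d\ge2$, then $\mathbb E[x_{\rm pure}\mid x_{\rm apx}]=x_{\rm apx}$ and*
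$$\mathbb E\|x_{\rm pure}-x_{\rm apx}\|\le215\,\rho\,\Big(\frac{\tau_*}\tau\Big)^{\frac1{d+1}}\tau^{\frac1{d+1-\kappa}}.$$
*In particular, the choice $\tau=\tau_*$ gives*
$$\mathbb E\|x_{\rm pure}-x_{\rm apx}\|\le C\rho\,(\delta/\xi)^{\frac1{d+1-\kappa}}.\tag{3}$$

The proof is in Appendix B.

**Remark 2.** Suppose the range lies in a known ball of diameter $\rho$. Then (3) is also achievable when $\tau_*>1$, by returning the center. For $d=1$, projecting the output onto that ball gives (3) with an extra factor $\ln^2(e/\tau_*)$ when $\tau_*\le1$ (Appendix B.3).

**Remark 3.** The parameter $\rho$ can be as small as the mechanism's own error. Suppose $\|\mathcal M(D)-f(D)\|\le s$ with probability at least $1-\delta$ for every $D$, where $f$ can be computed non-privately. Replace every farther output by $f(D)$. The result is $(\varepsilon,(2+e^\varepsilon)\delta)$-DP. If $(2+e^\varepsilon)\delta<1$, the radius-$s$ balls of neighboring datasets must intersect. Hence Assumption 1 holds with $\rho=4s$, even if $f$ is unbounded.

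We also record a one-run version, which covers $\varepsilon'=0$ and every $\delta$. Its privacy step is the criterion of [BBGG19] applied on $\Theta$, and its noise is a two-scale mixture of the $K$-norm noise of [HT10].

> **Algorithm 2: One-run purification**
>
> 1. Set $\Lambda=1+(e^{\varepsilon_*}-1)/\delta$, $\ \ell=\min\{\ln\Lambda,d+1\}$ and $\vartheta=(e^\ell/\Lambda)^{1/(d+1)}$.
> 2. Draw $x_{\rm apx}\sim\mathcal M(D)$, and draw $G$ with density proportional to $e^{-\ell\|z\|/\rho}$.
> 3. Output $x_{\rm apx}+G$ with probability $\vartheta$, and $x_{\rm apx}+\vartheta G$ otherwise.

**Proposition 4.** *Under Assumption 1, for every $d\ge1$ and $\varepsilon'\ge0$, Algorithm 2 is pure $\varepsilon_*$-DP and*
$$\mathbb E\|x_{\rm pure}-x_{\rm apx}\|\le\frac{2e\rho}{\Lambda^{1/(d+1)}-1}.$$

In $\ell_1$, the vector $G$ has independent Laplace coordinates, so Algorithm 2 takes $O(d)$ time beyond the run of $\mathcal M$.

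## 3 Technical Lemma: from Cell Masses to a Density Bound

The noise $w^{1/d}Z$ has density
$$\phi_w(z)=\frac{w}{(w+\|z\|^d)^2}.$$
Consider Algorithm 1 with $\theta=1$ and with the true law $P$ of $\mathcal M(D)$ in place of $\hat P$. Its transition density and output density are
$$\Gamma_P(y,z)=(1-\omega)\phi_{w_P(y)}(z-y)+\omega\phi_1(z-y),\qquad q_P(z)=\int\Gamma_P(y,z)\,P(dy).$$
The key lemma says that $q_P$ dominates the contribution of any one point $y$, even a point outside the support of $P$. This is what hides new mass of size $\delta$.

**Lemma 5** (Domination). *Let $P$ be concentrated on a set $\Theta$ of diameter at most $1$. For all $y\in\Theta$ and $z\in\mathbb R^d$,*
$$\Gamma_P(y,z)\le\frac{9\cdot576^d}{\tau}\,q_P(z).$$

*Proof sketch.* If $h_P(y)$ is large, the noise at $y$ is flat enough to be dominated by the component $\omega\phi_1$. Otherwise, take the smallest cell $S\ni y$ with $P(S)\ge\tau$. Up to factors $C^d$, the noise density of each point of $S$ is at least $\tau/P(S)$ times that of $y$. Integrating over $S$ cancels $P(S)$. The full proof is in Appendix B.1. ∎

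The next lemma says that the scale is small on average, with no dependence on the number of levels.

**Lemma 6** (Average scale). *Under the same hypothesis, $P\{y:h_P(y)>x\}\le24^d\tau/x$ for all $x>0$. If $d\ge2$, then $\int w_P^{1/d}\,dP\le48\omega$.*

**Remark 7** (Intuition for the exponent). Ignore factors $C^d$. Where $P$ has density $u\le1$, we have $h_P\approx\tau/u$. The component $\omega\phi_1$ takes over at $u=\omega$, where $w=\tau/\omega$. Privacy lets $w$ vary only like $u^{-\kappa}$, so at $u=1$ we can afford $w=\tau\omega^{\kappa-1}$. Balancing the two errors $w^{1/d}$ and $\omega$ gives $\omega^{d+1-\kappa}=\tau$.

## 4 Lower Bounds and the Optimal Rate

We now consider mechanisms with values in $\mathbb B$. Other balls follow by scaling. We measure error by the $1$-Wasserstein distance $W_1$ between output laws. It is at most $\mathbb E\|x_{\rm pure}-x_{\rm apx}\|$ under any coupling, so our lower bounds also apply to the error in (1). Define
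$$\mathcal E=\sup_{\mathcal M}\ \inf_{\mathcal A}\ \sup_D\ W_1(\mathcal A(D),\mathcal M(D)).$$
Here $\mathcal M$ ranges over $(\varepsilon,\delta)$-DP mechanisms with any finite data universe and any dataset size. The mechanism $\mathcal A$ ranges over all pure $\varepsilon_*$-DP mechanisms on the same datasets with values in $\mathbb R^d$.

A *$k$-run purifier* is a Markov kernel from $\mathbb B^k$ to $\mathbb R^d$ that yields a pure $\varepsilon_*$-DP mechanism when applied to $k$ independent runs of any such $\mathcal M$. Let $\mathcal E_k$ be the infimum, over $k$-run purifiers, of the worst-case $W_1$ error. Clearly $\mathcal E\le\mathcal E_k$.

**Theorem 2** (Optimal rate). *Let $\varepsilon'\ge0$, $\varepsilon_*\le1$ and $\eta\le1/5$. For every $d\ge2$ and every norm,*
$$10^{-5}\,\eta^{\frac1{d+1-\kappa_*}}\ \le\ \mathcal E\ \le\ \inf_k\mathcal E_k\ \le\ C\,\eta^{\frac1{d+1-\kappa_*}}\,\ln^{1/d}(1/\eta).$$
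*The logarithmic factor can be dropped if $\varepsilon'=0$ or $\varepsilon'\ge(1+2^{-d})\varepsilon$. For $d=1$, the displayed bounds hold with the factor $\ln^3(1/\eta)$ instead.*

The factor $\ln^{1/d}(1/\eta)$ is at most $2$ unless $\eta<\exp(-2^d)$.

**Theorem 3** (Number of runs). *Let $\varepsilon'\ge0$, $\varepsilon_*\le1$ and $\eta\le1/5$. For all $d,k\ge1$,*
$$\mathcal E_k\ge c\,(\eta\,k^{-1/d})^{\frac1{d+1}}.$$
*Conversely, if $d\ge2$, $\varepsilon'\ge2\varepsilon$ and $k\le1/\eta$, then error $C(\eta k^{-1/d})^{1/(d+1)}$ is achievable with $O(k\varepsilon_*^{-2}\ln(ek/\varepsilon_*))$ runs.*

Proposition 4 implies $\mathcal E_1\le12\,\eta^{1/(d+1)}$ (Appendix C.3). So one run is optimal, up to a universal constant, among purifiers with at most $2^{d^2}$ runs. Any improvement of the exponent needs a number of runs polynomial in $1/\eta$. The proofs are in Appendix C.

## 5 Conclusion and Limitation

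The optimal exponent of $\delta$ in purification is $1/(d+1-\min\{1,\varepsilon'/\varepsilon\})$. Reaching it takes many runs of the mechanism, and Theorem 3 shows that this is unavoidable. The gain therefore matters most in low dimension, while Algorithm 2 is the appropriate choice in high dimension.

Some gaps remain. A logarithmic factor separates our bounds for $d=1$ and for $0<\varepsilon'<(1+2^{-d})\varepsilon$. We match the trade-off in the number of runs only for $\varepsilon'\ge2\varepsilon$. The hard mechanism in Theorem 2 may use on the order of $1/\delta$ records, so purifiers that inspect the mechanism and the data might do better on much smaller datasets. We have not optimized constants, and we assume exact sampling from continuous distributions.

## Appendix A. Preliminaries

We write $\langle y\rangle$ for the unit point mass at $y$, and we use three standard facts.

**(F1)** Let $P,P'$ be the laws of an $(\varepsilon,\delta)$-DP mechanism on neighboring datasets, both concentrated on $\Theta$. If $0\le F\le B$ on $\Theta$, then $\int F\,dP\le e^\varepsilon\int F\,dP'+\delta B$. To see this, integrate Definition 1 over the level sets of $F$.

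**(F2)** If $W_1(\mu,\nu)\le\alpha$ and $S^a$ is the open $a$-neighborhood of $S$, then $\nu(S^a)\ge\mu(S)-\alpha/a$. This is Markov's inequality under an optimal coupling.

**(F3)** A ball of radius $r$ contains at least $(r/s)^d$ points at pairwise distances at least $s$. Indeed, the radius-$s$ balls around a maximal such set cover it.

**Lemma 8.** *The partitions required in Section 2 exist for every norm.*

*Proof.* Let $r_j=4^{-j}$. Let $N_j$ be a maximal subset of $\mathbb R^d$ with pairwise distances at least $r_j$. It is locally finite, and every point lies within $r_j$ of it. Put $\pi_{J+1}(y)=y$. For $j=J,\dots,0$, let $\pi_j(y)$ be the point of $N_j$ nearest to $\pi_{j+1}(y)$, with ties broken by a fixed enumeration. The level-$j$ cells are the fibers of $\pi_j$. They are Borel and nested.

We have $\|y-\pi_j(y)\|\le\sum_{i\ge j}r_i=4r_j/3$, which gives the diameter bound. If $u\in N_j$ and $\|y-u\|<r_j/6$, then $\|\pi_{j+1}(y)-u\|<r_j/3+r_j/6=r_j/2$. Hence $\pi_j(y)=u$, which gives the inner ball. ∎

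Since $\|U\|^d$ is uniform on $[0,1]$, we have $\mathbb P[\|Z\|^d>t]=1/(1+t)$. The map $U\mapsto Z$ is radial, so $Z$ has density $\phi_1$ and $w^{1/d}Z$ has density $\phi_w$.

**Lemma 9.** *Let $w,w'>0$ and $y,y',z\in\mathbb R^d$.*

*(a) $|\ln\phi_w(z)-\ln\phi_{w'}(z)|\le|\ln w-\ln w'|$.*

*(b) If $A\ge1$, $w'\le Aw$ and $\|y-y'\|^d\le Aw$, then*
$$\phi_{w'}(z-y')\ge\frac{w'}{4^dA^2\,w}\,\phi_w(z-y).$$

*(c) If $d\ge2$, then $\int\|z\|\phi_w(z)\,dz\le\frac\pi2w^{1/d}$.*

*Proof.* (a) The derivative of $\ln\phi_w(z)$ with respect to $\ln w$ is $1-2w/(w+\|z\|^d)\in[-1,1]$.

(b) Put $t=\|z-y\|^d$. Then
$$w'+\|z-y'\|^d\le Aw+2^{d-1}(t+Aw)\le2^dA(w+t).$$

(c) We have $\mathbb E\|Z\|=\int_0^\infty\frac{dr}{1+r^d}=\frac{\pi/d}{\sin(\pi/d)}\le\frac\pi2$. ∎

## Appendix B. Deferred Proofs in Sections 2 and 3

### B.1 Proof of Lemma 5

Drop the subscript $P$. Lemma 9(b) with $w=w'=A=1$, integrated over $y'\in\Theta$, gives
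$$\omega\phi_1(z-y)\le4^dq(z).\tag{4}$$
Since $\tau\le1$, it remains to prove
$$(1-\omega)\phi_{w(y)}(z-y)\le\frac{8\cdot576^d}\tau\,q(z).\tag{5}$$

*Case 1: $h(y)\ge\bar w/2$.* Then $w(y)\in[\bar w/2,1]$. Lemma 9(a) gives $\phi_{w(y)}\le(2/\bar w)\phi_1=(2/\tau)\,\omega\phi_1$. Now (5) follows from (4).

*Case 2: $h(y)<\bar w/2$.* The term $j=0$ in (2) is then below $1/2$, so $P(Q_0(y))>\tau$. Let $j$ be the largest level with $P(Q_j(y))\ge\tau$, and put $S=Q_j(y)$.

If $j<J$, the term $j+1$ gives $h(y)\ge v_{j+1}/2$. If $j=J$, then $h(y)\ge\tau/2\ge v_J/2$. Also $w(y)\ge h(y)$, because $h(y)\le\bar w$. In either case,
$$v_j\le2\cdot4^dh(y)\le2\cdot4^dw(y).\tag{6}$$

Take $y'\in S$. The terms of levels $0,\dots,j$ in (2) are the same for $y$ and $y'$. Let $H$ be their maximum, so that $H\ge\tau v_j/(2P(S))$. Every deeper term is at most $v_j$. Hence both $h(y)$ and $h(y')$ lie in $[H,\max\{H,v_j\}]$. Together with (6), this gives
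$$\frac\tau{2P(S)}\le\frac{h(y')}{h(y)}\le2\cdot4^d.\tag{7}$$

The map $h\mapsto w$ in (2) is nondecreasing and $1$-Lipschitz in logarithmic coordinates. So $w(y')/w(y)$ lies between $1$ and $h(y')/h(y)$, and it also obeys the bounds in (7). By (6), $\|y-y'\|^d\le3^dv_j\le2\cdot12^dw(y)$. Lemma 9(b) with $A=2\cdot12^d$ now yields
$$\phi_{w(y')}(z-y')\ge\frac\tau{2P(S)}\cdot\frac1{4\cdot576^d}\,\phi_{w(y)}(z-y).$$
Multiply by $1-\omega$ and integrate over $y'\in S$ with respect to $P$. This proves (5). ∎

### B.2 Proof of Lemma 6

The set $\{h_P>x\}$ is the union of the cells whose term in (2) exceeds $x$. Keep those that meet $\Theta$ and have no such ancestor. They are disjoint, and a kept cell $Q$ of level $j$ has $P(Q)\le\tau v_j/x$.

All kept cells lie in one ball of radius $4$, and a level-$j$ cell has volume at least $6^{-d}v_j$. So their values $v_j$ sum to at most $24^d$. This proves the first claim.

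For $d\ge2$ it follows that
$$\int h_P^{1/d}\,dP\le\int_0^\infty\min\{1,24^d\tau r^{-d}\}\,dr=\frac{24d}{d-1}\,\tau^{1/d}\le48\,\tau^{1/d}.$$
By Jensen's inequality and $\tau=\omega^{d+1-\kappa}$,
$$\int w_P^{1/d}\,dP\le\bar w^{(1-\kappa)/d}\,(48\tau^{1/d})^\kappa\le48\,(\tau\omega^{\kappa-1})^{1/d}=48\,\omega.\qquad∎$$

### B.3 Proof of Theorem 1

Rescale so that $\rho=1$. The bound on the number of runs follows from $J\le1+\ln(1/\tau)$.

**Step 1: the effect of Line 4.** This line replaces $\phi_w$ by $\psi_w=\theta\phi_w+(1-\theta)\phi_{\theta^dw}$. By Lemma 9(a),
$$\theta\phi_w\le\psi_w\le\theta^{-d}\phi_w,\qquad|\ln\psi_w-\ln\psi_{w'}|\le|\ln w-\ln w'|.\tag{8}$$
Define $\Gamma^\theta_P$ and $q^\theta_P$ as in Section 3, with $\psi$ in place of $\phi$. We have $\theta^{d+1}\tau=\tau_*=9\cdot576^d\delta/\sigma$. So Lemma 5 and (8) give
$$\delta\,\Gamma_P^\theta(y,z)\le\sigma\,q_P^\theta(z)\qquad\text{for all }y\in\Theta,\ z\in\mathbb R^d.\tag{9}$$

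**Step 2: privacy with exact cell masses.** Let $P,P'$ be the laws of $\mathcal M$ on neighboring datasets, and let $\Theta$ be as in Assumption 1. Since $\delta\le\sigma\tau$, every cell $Q$ satisfies
$$\tau+P(Q)\le(1+\sigma)\tau+e^\varepsilon P'(Q)\le e^{\varepsilon+\sigma}(\tau+P'(Q)).$$
The same holds with $P$ and $P'$ exchanged. Hence $|\ln w_P-\ln w_{P'}|\le\kappa(\varepsilon+\sigma)$ everywhere. Apply (8), then (F1), then (9) for $P'$:
$$q_P^\theta(z)\le e^{\kappa(\varepsilon+\sigma)}\int\Gamma_{P'}^\theta(y,z)\,P(dy)\le e^{\kappa(\varepsilon+\sigma)}(e^\varepsilon+\sigma)\,q_{P'}^\theta(z)\le e^{(1+\kappa)\varepsilon+2\sigma}q_{P'}^\theta(z).\tag{10}$$

**Step 3: estimated cell masses.** Fix $y$. For one of the $J+1$ cells $Q_j(y)$, let $p$ and $\hat p$ be its true and empirical masses. Bernstein's inequality states that
$$\mathbb P[|\hat p-p|>x]\le2\exp\Big(-\frac{mx^2}{2p+2x/3}\Big).$$
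At $x=\sigma(p+\tau)/2$, the right side is at most $2e^{-m\sigma^2\tau/10}$. By the choice of $m$ and a union bound, all $J+1$ ratios $(\tau+\hat p)/(\tau+p)$ lie in $[e^{-\sigma},e^\sigma]$, except with probability at most $\sigma\tau/2$.

On this event, (8) puts $\Gamma^\theta_{\hat P}(y,z)/\Gamma^\theta_P(y,z)$ in $[e^{-\sigma},e^\sigma]$. Off the event, the ratio is at most $2/\tau$, because $w_P$ and $w_{\hat P}$ lie in $[\tau/2,1]$. Therefore, for all $y,z$,
$$e^{-2\sigma}\le(1-\sigma/2)e^{-\sigma}\le\frac{\mathbb E\,\Gamma^\theta_{\hat P}(y,z)}{\Gamma_P^\theta(y,z)}\le e^\sigma+\sigma\le e^{2\sigma}.\tag{11}$$

Since $\hat P$ is independent of $x_{\rm apx}$, the density of $x_{\rm pure}$ is $\int\mathbb E\,\Gamma^\theta_{\hat P}(y,z)\,P(dy)$. By (11), it is within a factor $e^{2\sigma}$ of $q^\theta_P(z)$ at every $z$. The same holds for $P'$. With (10), the privacy loss is at most $(1+\kappa)\varepsilon+6\sigma=(1+\kappa)\varepsilon+\xi$.

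**Step 4: utility.** Let $d\ge2$. Lemma 9(c) gives $\int\|z\|\psi_w(z)\,dz\le\pi\theta w^{1/d}$. By (11) and Lemma 6,
$$\mathbb E\|x_{\rm pure}-x_{\rm apx}\|\le e^{2\sigma}\pi\theta\Big(\omega+\int w_P^{1/d}\,dP\Big)\le49\,\pi e^{1/3}\,\theta\omega\le215\,\theta\omega.$$
For $\tau=\tau_*$ we have $\theta=1$ and $\omega\le576\sqrt{54}\,(\delta/\xi)^{1/(d+1-\kappa)}$, which gives (3). The output is unbiased because $Z$ is symmetric, integrable and independent of $(x_{\rm apx},w)$. ∎

**The case $d=1$ of Remark 2.** Take $\tau=\tau_*$. After projection, the error is at most $\min\{1,|x_{\rm pure}-x_{\rm apx}|\}$. For $w\ge\tau/2$,
$$\mathbb E\min\{1,w|Z|\}=w\ln(1+1/w)\le w\ln(3/\tau).$$
Lemma 6 and $h_P\le1$ give $\int h_P\,dP\le24\tau\ln(e/\tau)$. Jensen's inequality then gives $\int w_P\,dP\le24\omega\ln(e/\tau)$. By (11), the expected error is at most $C\omega\ln^2(e/\tau)$. ∎

### B.4 Proof of Proposition 4

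Let $f$ be the density of $G$. The added noise has density $\tilde f=\theta_0 f+(1-\theta_0)\theta_0^{-d}f(\cdot/\theta_0)$, where $\theta_0=\vartheta\le1$. This lies between $\vartheta f$ and $\vartheta^{-d}f$. So for $y,y'\in\Theta$,
$$\tilde f(z-y)\le\vartheta^{-(d+1)}e^\ell\,\tilde f(z-y')=\Lambda\,\tilde f(z-y').$$

Fix $z$ and put $\lambda=\inf_{y\in\Theta}\tilde f(z-y)$. On $\Theta$, the function $y\mapsto\tilde f(z-y)-\lambda$ takes values in $[0,(\Lambda-1)\lambda]$. By (F1), the output densities $q,q'$ on neighboring datasets satisfy
$$q(z)-\lambda\le e^{\varepsilon_*}(q'(z)-\lambda)+\delta(\Lambda-1)\lambda.$$
Since $\delta(\Lambda-1)=e^{\varepsilon_*}-1$, this says $q(z)\le e^{\varepsilon_*}q'(z)$.

We have $\mathbb E\|G\|=\rho d/\ell$, so the error is at most $2\vartheta\rho d/\ell$. Put $x=\ln\Lambda/(d+1)$. If $x\ge1$, the error is at most $2e\rho\,e^{-x}$. If $x<1$, it is at most $2\rho/x\le2(e-1)\rho/(e^x-1)$. Both are at most $2e\rho/(e^x-1)$. ∎

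## Appendix C. Deferred Proofs in Section 4

Throughout, put $\beta=\eta^{1/(d+1-\kappa_*)}$ and $g=\lceil1/\varepsilon_*\rceil$. Then
$$\eta\le\beta\le1,\qquad g\varepsilon_*\le2,\qquad\eta\le g\delta\le2\eta.$$

### C.1 The Lower Bound in Theorem 2

Put $\alpha=10^{-5}\beta$ and $a=12\alpha$. Fix a unit vector $o$. By (F3), the ball of radius $1/2$ around $-o/2$ contains points $y_1,\dots,y_N$ at pairwise distances at least $2a$, with $N\ge(4a)^{-d}$. Let $U_i$ be the open ball of radius $a$ around $y_i$. These balls are disjoint and lie at distance at least $1/2$ from $o$.

**The hard mechanism.** A dataset is a pair
$$(x,u)\in[N]^n\times([N]^n\cup\{\perp\})^T,$$
regarded as $n+T$ records. To have a single data universe, give each record both fields and read only the relevant one.

For $b\in[N]^n$, let $\mu_b=\sum_{i=1}^n\langle y_{b_i}\rangle$, and let $t_b$ be the number of indices $j$ with $u_j=b$. With $\mathrm{Ham}$ denoting Hamming distance, define the measure
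$$\nu=\delta\Big[\mu_x+\sum_{b\in[N]^n}(e^{\varepsilon t_b}-1)\,e^{-\varepsilon\,\mathrm{Ham}(x,b)}\,\mu_b\Big].$$
Since $\sum_bt_b\le T$, its total mass $|\nu|$ is at most $\delta ne^{\varepsilon T}$. The mechanism $\mathcal M(x,u)$ samples from $\nu+(1-|\nu|)\langle o\rangle$.

**Lemma 10.** *If $\delta ne^{\varepsilon T}\le1/2$, then $\mathcal M$ is $(\varepsilon,\delta)$-DP.*

*Proof.* Let $\nu,\nu'$ belong to neighboring datasets. We first show that $\nu'(S)\le e^\varepsilon\nu(S)+\delta$ for every $S$.

If a coordinate of $x$ changes, then $\mu_x(S)$ grows by at most $1$. Every other term grows by a factor of at most $e^\varepsilon$.

If a coordinate of $u$ changes to $\perp$, no term grows. If it changes to $b\in[N]^n$, only the term of $b$ grows. Put $H=\mathrm{Ham}(x,b)$, so that $\mu_b(S)\le\mu_x(S)+H$. Then
$$\nu'(S)-e^\varepsilon\nu(S)\le\delta(e^\varepsilon-1)\big(e^{-\varepsilon H}\mu_b(S)-\mu_x(S)\big)\le\delta(e^\varepsilon-1)He^{-\varepsilon H}\le\delta.$$
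The last step uses $e^{\varepsilon H}\ge1+H(e^\varepsilon-1)$.

This settles all events that do not contain $o$. If $o\in S$, put $p=\nu(S^c)\le1/2$. By symmetry, the bound just proved gives $\nu'(S^c)\ge e^{-\varepsilon}p-\delta$. Hence
$$1-\nu'(S^c)\le1-e^{-\varepsilon}p+\delta\le e^\varepsilon(1-p)+\delta,$$
because $e^\varepsilon(1-p)+e^{-\varepsilon}p\ge\cosh\varepsilon\ge1$. ∎

**Parameters.** Let $n=gK$, $p_0=\delta n$ and $p_1=p_0e^{\varepsilon T}$, with $K$ and $T$ chosen as follows.

- If $\varepsilon'\le\varepsilon$, take $K=\lceil\alpha/(g\delta)\rceil$. Then $\alpha\le p_0\le\alpha+2\eta\le\min\{1/2,3\beta\}$. Let $T\ge0$ be the largest integer with $p_1\le1/2$. Here $e^{-\varepsilon_*T}=(p_0/p_1)^{1+\kappa_*}$.
- If $\varepsilon'>\varepsilon$, take $K=\lfloor1/(2g\delta)\rfloor$ and $T=0$. Then $\kappa_*=1$ and $p_0=p_1\in[1/4,1/2]$.

In both cases,
$$\frac1{2e}\le p_1\le\frac12,\quad p_0\ge\alpha,\quad K\le\frac{p_0}\eta,\quad e^{-\varepsilon_*T}\ge p_0^{1+\kappa_*},\quad p_0^{1-\kappa_*}\le3\beta^{1-\kappa_*}.\tag{12}$$

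**The contradiction.** Suppose $\mathcal A$ is $\varepsilon_*$-DP and $W_1(\mathcal A(D),\mathcal M(D))\le\alpha$ for all $D$. For $s\in[N]^K$, let $x(s)\in[N]^n$ repeat each coordinate of $s$ exactly $g$ times. Let $A_s^0$ and $A_s^1$ be the laws of $\mathcal A$ on the datasets
$$\big(x(s),(\perp,\dots,\perp)\big)\qquad\text{and}\qquad\big(x(s),(x(s),\dots,x(s))\big).$$
On these datasets $\mathcal M$ puts mass $p_0$ and $p_1$, respectively, on $\{y_{s_1},\dots,y_{s_K}\}$. It puts the rest on $o$.

By (F2), $A_s^1(\bigcup_jU_{s_j})\ge\frac1{2e}-\frac1{12}\ge\frac1{10}$. The two datasets differ in $T$ records, so group privacy and (12) give
$$\sum_{j=1}^KA_s^0(U_{s_j})\ge\frac{p_0^{1+\kappa_*}}{10}.\tag{13}$$
By (F2) applied to $\{o\}$ with radius $1/2$,
$$A_s^0\Big(\bigcup_{i=1}^NU_i\Big)\le p_0+2\alpha\le3p_0.\tag{14}$$

Now draw $s$ uniformly, and obtain $s'$ by redrawing its $j$-th coordinate. Then $x(s)$ and $x(s')$ differ in at most $g$ records, and $s_j$ is uniform and independent of $s'$. Group privacy and (14) give
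$$\mathbb E\,A_s^0(U_{s_j})\le e^2\,\mathbb E\,A_{s'}^0(U_{s_j})\le\frac{3e^2p_0}N.$$
Sum over $j$ and compare with (13). Using (12), we obtain
$$N\eta\le30e^2\,p_0^{1-\kappa_*}\le90e^2\,\beta^{1-\kappa_*}<700\,\beta^{1-\kappa_*}.$$
On the other hand,
$$N\eta\ge(48\alpha)^{-d}\beta^{d+1-\kappa_*}=(10^5/48)^d\,\beta^{1-\kappa_*}>2000\,\beta^{1-\kappa_*}.$$
This contradiction proves $\mathcal E\ge10^{-5}\beta$ for every $d\ge1$. ∎

### C.2 The Lower Bound in Theorem 3

If $k\eta>1/4$, then $(\eta k^{-1/d})^{1/(d+1)}\le2\eta^{1/d}\le2\beta$, and Appendix C.1 applies. So assume $k\eta\le1/4$.

Fix a $k$-run purifier with error at most $\alpha>0$. Let $\Phi(P)$ be its output law on $k$ independent draws from $P$. Every $P$ on $\mathbb B$ is the law of a constant mechanism, so $W_1(\Phi(P),P)\le\alpha$. Two laws at total variation distance at most $\delta$ form a $(0,\delta)$-DP mechanism on one bit. Interpolating in $g$ steps therefore gives
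$$d_{\rm TV}(P,P')\le\eta\quad\Longrightarrow\quad\Phi(P)\le e^2\,\Phi(P').\tag{15}$$

Put $K=90k$, $r=\frac16(91k)^{-1/d}$ and $a=200\alpha$. We will show that
$$\alpha\ge\frac r{400}\,(k\eta)^{\frac1{d+1}}.\tag{16}$$
This suffices, because $k^{-1/d}(k\eta)^{1/(d+1)}=(\eta k^{-1/d})^{1/(d+1)}$. If $a>r/2$, then (16) is immediate, so assume $a\le r/2$.

**A random law.** By (F3), the ball $\frac12\mathbb B$ contains points $z_0,\dots,z_K$ at pairwise distances at least $3r$. For each $i\ge1$, choose points $y_{i,1},\dots,y_{i,N}$ within $r$ of $z_i$ at pairwise distances at least $2a$, where $N=\lceil(r/2a)^d\rceil$. Let $U_{i,s}$ be the open ball of radius $a$ around $y_{i,s}$. All these balls are disjoint. Each $U_{i,s}$ is at distance at least $r/2$ from $z_0$ and from every $y_{i',s'}$ with $i'\ne i$.

Draw $b_i\in\{0,1,9\}$ and $s_i\in[N]$ independently and uniformly, and set
$$P=\frac{K\langle z_0\rangle+\sum_{i=1}^Kb_i\langle y_{i,s_i}\rangle}{K+\sum_{i=1}^Kb_i}.$$
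For real $b\ge0$, let $F_i(b)$ be the value of $\Phi(P)(U_{i,s_i})$ when $b_i$ is replaced by $b$. Put $B_i=K+\sum_{i'\ne i}b_{i'}\ge K$. Conditioning on how many of the $k$ draws equal $y_{i,s_i}$ gives
$$F_i(b)=(1+b/B_i)^{-k}\sum_{j=0}^k\gamma_{ij}\,b^j,$$
where the coefficients $\gamma_{ij}\ge0$ depend on neither $b$ nor $b_i$. Define
$$\gamma_j=\frac13\sum_i\mathbb E\,\gamma_{ij},\qquad F(b)=\frac13\sum_i\mathbb E\,F_i(b).$$
For $b\in\{0,1,9\}$, the number $F(b)$ is the expected mass that $\Phi(P)$ puts on $\bigcup_{i:b_i=b}U_{i,s_i}$.

**Accuracy forces a large coefficient of degree at most one.** We have $F(9)\le1$. The atoms with $b_i=1$ have expected $P$-mass at least $(K/3)/(10K)=1/30$. So (F2) gives $F(1)\ge\frac1{30}-\frac1{200}$. Since $(1+9/B_i)^k\le e^{0.1}$,
$$F(1)\le\sum_j\gamma_j\le\gamma_0+\gamma_1+\frac1{81}\sum_j\gamma_j9^j\le\gamma_0+\gamma_1+\frac{e^{0.1}}{81}.$$
Hence $\gamma_0+\gamma_1\ge1/100$.

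**Privacy forces a large constant coefficient.** Apply (15) to the laws with $b=\eta B_i$ and $b=0$. This gives
$$\gamma_{i1}\,\eta B_i\le e^2(1+\eta)^k\,\gamma_{i0}\le10\,\gamma_{i0},$$
so $\gamma_1\le\gamma_0/(9k\eta)$. Since $k\eta\le1/4$, we get $\gamma_0+\gamma_1\le\gamma_0/(k\eta)$. Therefore $\gamma_0\ge k\eta/100$.

**The constant coefficient causes error.** When $b_i=0$, the law $P$ does not depend on $s_i$. So $N\gamma_0=NF(0)$ is the expected mass that $\Phi(P)$ puts on $\bigcup_{i:b_i=0}\bigcup_sU_{i,s}$. This set is at distance at least $r/2$ from the support of $P$. By (F2),
$$\frac{2\alpha}r\ge N\gamma_0\ge\Big(\frac r{400\alpha}\Big)^d\,\frac{k\eta}{100}.$$
Rearranging gives (16). ∎

### C.3 The Upper Bounds in Theorems 2 and 3

Mechanisms with values in $\mathbb B$ satisfy Assumption 1 with $\rho=2$. Returning $0$ has error at most $1$, and $\Lambda\ge1/\eta$. So Proposition 4 gives
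$$\mathcal E_1\le\min\Big\{1,\frac{4e}{\Lambda^{1/(d+1)}-1}\Big\}\le\frac{1+4e}{\Lambda^{1/(d+1)}}\le12\,\eta^{\frac1{d+1}}.\tag{17}$$

**Theorem 2.** Let $d\ge2$ and $L=\ln(1/\eta)>1$. By Remark 2, the bound (3) is achievable whatever the value of $\tau_*$. If $0\le\kappa_*-\kappa\le1/L$, then
$$\eta^{1/(d+1-\kappa)}\le e\,\beta.\tag{18}$$
There are three cases.

- If $\kappa_*\le1/L$, then (17) and (18) with $\kappa=0$ give error at most $C\beta$. This covers $\varepsilon'=0$.
- If $\varepsilon'\ge(1+2^{-d})\varepsilon$, take $\kappa=1$ and $\xi=\varepsilon'-\varepsilon\ge2^{-d}\varepsilon_*/3$. The privacy level is $\varepsilon_*$, and (3) is at most $C\eta^{1/d}=C\beta$.
- Otherwise take $\kappa=\kappa_*-1/L$ and $\xi=\varepsilon/L$. The privacy level is $(1+\kappa_*)\varepsilon\le\varepsilon_*$. Since $\varepsilon_*\le3\varepsilon$, we have $\delta/\xi\le3L\eta$. By (3) and (18), the error is at most $CL^{1/d}\beta$.

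For $d=1$, make the same choices and use Remark 2. Since $\tau_*\ge\eta$, the additional factor is at most $CL^2$.

**Theorem 3.** Take $\kappa=1$ and $\xi=\varepsilon_*/3$. Then $2\varepsilon+\xi\le\varepsilon_*$ and $\tau_*=162\cdot576^d\,\eta$.

If $\tau_*>1$, return $0$. This suffices because $(\eta k^{-1/d})^{1/(d+1)}\ge\eta^{1/d}\ge c$.

Otherwise take $\tau=\max\{\tau_*,1/k\}$. Since $\eta\le1/k$, we have $1/k\le\tau\le162\cdot576^d/k$. Theorem 1 then gives the stated number of runs, and error at most
$$430\,(\tau_*\,\tau^{1/d})^{\frac1{d+1}}\le C\,(\eta\,k^{-1/d})^{\frac1{d+1}}.\qquad∎$$
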